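\documentclass{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Universal Rates in Non--Commutative Central Limit Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst--case rate of convergence in the central limit theorem for spreadable sequences of bounded self--adjoint variables satisfying the singleton condition. If the partial sums obey $\|S_k\|\leq k^\alpha$ with $1/2\leq\alpha\leq1$, the law of $S_n/\sqrt n$ is within $O(n^{-(3-2\alpha)/6})$ of its limit in the Wasserstein distance $W_1$, and within $O(n^{-(3-2\alpha)/(12-4\alpha)})$ in the L\'evy distance. For each $\alpha$ and each large $n$, both bounds are attained up to a constant. The upper bounds use no analytic transform, and also hold for centered convolution powers that are linearized by cumulants and whose supports grow in the same way. In tracial spaces we allow unbounded variables: the worst--case rate in $W_1$ is $n^{-1/6}$ under a third moment, and $n^{-1/4}$ under a fourth moment and sign symmetry.
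\end{abstract}

\maketitle

\section{Introduction}

The central limit theorems (CLTs) for classical, free, Boolean and monotone independence are instances of a single result of Speicher and von Waldenfels \cite{SW}. It asks only that the joint distribution of the summands be unchanged by passing to a subsequence (\textit{spreadability}), and that a mixed moment vanish when some variable occurs in it exactly once (the \textit{singleton condition}). These hypotheses also cover operator--valued independences, independence along exchangeable random graphs, and Speicher's randomly commuting and anticommuting variables \cite{Speicher}. They underlie the general theory of cumulants of Lehner \cite{Lehner} and Hasebe and Lehner \cite{HL}.

Rates of convergence, on the other hand, have been established for one kind of independence at a time. See \cite{CG} for the free case, \cite{MS} for the Boolean case, \cite{ASW} for the monotone case, \cite{BM,ABT} for their operator--valued versions and \cite{JL} for independences defined by trees. Adapting Ott's account \cite{Ott} of the renormalization group proof of the classical CLT, Hamdan \cite{Hamdan} obtained the rate $1/\sqrt n$ for four convolutions, in metrics built from their $R$--transforms or self--energies. Section 5.1 of that paper suggests that the same should hold for any convolution linearized by cumulants, provided that their generating function has a good analytic theory. This raises two questions. Is such a theory needed? And is the rate $1/\sqrt n$ universal in the distances that one ordinarily uses?

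This paper answers both questions in the negative, and finds the correct universal rates. Let $S_n$ be the sum of the first $n$ variables, $\nu_n$ the law of $S_n/\sqrt n$ and $\rho$ its limit. Suppose that $\|S_k\|\leq R(k)$, where $R(k)/\sqrt k$ is non--decreasing and $R(k)/k$ is non--increasing. Theorem \ref{main} states that
\begin{equation}\label{headline}
 W_1(\nu_n,\rho)\leq C\,\frac{R(\lceil n^{1/3}\rceil)}{\sqrt n}.
\end{equation}
In other words, the error is controlled by the size of $n^{1/3}$ of the summands. Theorem \ref{sharp} shows that for every such $R$ and every large $n$, some exchangeable sequence attains \eqref{headline} up to a constant. The worst--case rate for bounded variables is therefore $n^{-1/6}$. It becomes $n^{-1/3}$ when the normalized sums stay bounded, as they do for free, Boolean and monotone independence. In the L\'evy distance, the corresponding sharp rates are $n^{-1/8}$ and $n^{-1/5}$. The rate $1/\sqrt n$ does hold throughout in the Fourier metric of \cite{Ott}. To our knowledge, no Wasserstein or L\'evy rate was previously known in this generality.

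When the state is a trace we can treat unbounded variables. A third moment gives the sharp rate $n^{-1/6}$ in $W_1$, and a fourth moment together with sign symmetry gives the sharp rate $n^{-1/4}$ (theorems \ref{trace} and \ref{tracesharp}). For bounded exchangeable sequences, traciality improves the L\'evy rate from $n^{-1/8}$ to at least $n^{-1/6}$ (theorem \ref{tracelevy}). We do not determine the exact exponent for bounded tracial sequences without sign symmetry; it lies between $1/6$ and $1/4$.

\bigskip

The main idea is to treat $t=1/\sqrt n$ as a complex variable. The moments of $\nu_n$ are polynomials in $t$, so the integral of a band--limited function against $\nu_n$ extends holomorphically in $t$. Positivity of $\nu_n$ bounds this extension at the points $\pm1/\sqrt n$, and a sampling argument turns this into a bound on a disc around the origin. The limit law never has to be identified.

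This is a form of the polynomial method that Chen, Garza--Vargas, Tropp and van Handel \cite{CGTV,CGV} developed for strong convergence of random matrices. Interpolation from reciprocals of integers and the use of negative values of the parameter both appear in \cite{CGV}. The method has an older history in quantum query complexity, where the exponent $1/3$ occurs in the collision bound of Aaronson and Shi \cite{AS}. For the tracial results we instead compare one renormalization step with the next by a Lindeberg exchange, a technique used in non--commutative settings in \cite{Kargin,BC,BM,ABT}; related estimates for independent random matrices are in \cite{BvH}. Such an exchange needs an operator model and does not see the growth of $\|S_k\|$, which is what determines the exponent in \eqref{headline}.

Section 2 fixes the setting and records a smoothing inequality. Section 3 proves the universal bounds, and section 4 constructs the examples that attain them. Section 5 is devoted to traces.

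\section{Preliminary results and notation}

For a probability measure $\mu$ on $\mathbb R$, we write $\mu(f)=\int f\,d\mu$, $m_j(\mu)$ for the $j$--th moment, $\hat\mu(u)=\mu(e^{iu\,\cdot})$ for the Fourier transform and $G_\mu(z)=\int d\mu(x)/(z-x)$ for the Cauchy transform. The Wasserstein distance $W_1(\mu,\nu)$ is the supremum of $|\mu(f)-\nu(f)|$ over $1$--Lipschitz $f$. The L\'evy distance $L(\mu,\nu)$ is the infimum of those $\epsilon>0$ for which
\[
 \mu((-\infty,x-\epsilon])-\epsilon\leq\nu((-\infty,x])\leq\mu((-\infty,x+\epsilon])+\epsilon\qquad(x\in\mathbb R).
\]
The letters $c$ and $C$ denote positive absolute constants whose values may change.

\subsection{Polynomial families}

Let $x_1,x_2,\dots$ be self--adjoint elements of a unital $C^*$--algebra with a state $\varphi$, which need not be faithful or tracial, and put $S_n=x_1+\dots+x_n$. The sequence is \textit{spreadable} (resp.\ \textit{exchangeable}) if the moments $\varphi(x_{i_1}\cdots x_{i_r})$ are unchanged when a strictly increasing (resp.\ injective) map $\mathbb N\to\mathbb N$ is applied to the indices. It satisfies the \textit{singleton condition} if such a moment vanishes whenever some index occurs exactly once. Our upper bounds need only the following consequence of these assumptions.

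\begin{definition}
A \textit{profile} is a function $R:\mathbb N\to(0,\infty)$ for which $R(k)/\sqrt k$ is non--decreasing and $R(k)/k$ is non--increasing. A sequence $(\mu_n)_{n\geq1}$ of probability measures with finite moments is a \textit{polynomial family with profile $R$} if, for every $j\geq1$,
\begin{enumerate}
\item $m_j(\mu_n)=P_j(n)$ for a polynomial $P_j$ of degree at most $j/2$ with $P_j(0)=0$, and
\item $|m_j(\mu_n)|\leq R(j)^j$ for $1\leq n\leq j$.
\end{enumerate}
We then write $\nu_n$ for the image of $\mu_n$ under $x\mapsto x/\sqrt n$.
\end{definition}

By (1), the measures $\nu_n$ are centered and have a common variance. Condition (2) holds whenever each $\mu_n$ is supported in $[-R(n),R(n)]$.

\begin{proposition}\label{examples}
Let $R$ be a profile. The following are polynomial families with profile $R$.
\begin{enumerate}
\item[(i)] The laws of the sums $S_n$ of a spreadable sequence satisfying the singleton condition, if $\|S_n\|\leq R(n)$ for all $n$. One may always take $R(n)=n\sup_i\|x_i\|$ when this supremum is finite.
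\item[(ii)] Convolution powers $\mu^{*n}$ supported in $[-R(n),R(n)]$, if there are cumulants $c_i$ such that $c_i(\mu^{*n})=nc_i(\mu)$, $c_1(\mu)=0$, and each moment $m_j$ is a polynomial in $c_1,\dots,c_j$ that is homogeneous of degree $j$ when $c_i$ has degree $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (i), spreadability gives
\[
 \varphi(S_n^j)=\sum_{b=1}^j\binom nb\sum_{\sigma}\varphi(x_{\sigma(1)}\cdots x_{\sigma(j)}),
\]
where $\sigma$ runs over the surjections $\{1,\dots,j\}\to\{1,\dots,b\}$. If $b>j/2$, each $\sigma$ takes some value exactly once, and its term vanishes. In case (ii), a monomial of degree $j$ that does not contain $c_1$ has between $1$ and $j/2$ factors.
\end{proof}

Case (ii) is the setting proposed in \cite{Hamdan}, with the usual polynomial relation between moments and cumulants in place of an analytic theory. It uses only the weak form of additivity that Hasebe and Saigo \cite{HS} introduced for monotone cumulants.

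\subsection{Band--limited test functions}

Let $\mathcal B_q$ be the space of entire functions of exponential type at most $q$ that are bounded on $\mathbb R$. For $f\in\mathcal B_q$ we have Bernstein's inequalities (see \cite{Boas})
\begin{equation}\label{bernstein}
 \|f^{(j)}\|_\infty\leq q^j\|f\|_\infty,\qquad |f(x+iy)|\leq e^{q|y|}\|f\|_\infty,
\end{equation}
where the norms are taken on $\mathbb R$. Put
\[
 d_q(\mu,\nu)=\sup\{|\mu(f)-\nu(f)|\,:\,f\in\mathcal B_q,\ \|f\|_\infty\leq1\}.
\]
A standard dyadic decomposition converts bounds on $d_q$ into bounds on $W_1$ and $L$.

\begin{lemma}\label{smoothing}
If $\mu$ and $\nu$ are centered with finite variance, then for every $Q>0$,
\[
 W_1(\mu,\nu)\leq\frac CQ\Big(1+\sum_{l\geq0}2^ld_{2^{-l}Q}(\mu,\nu)\Big),\qquad
 L(\mu,\nu)\leq\frac1Q+C\sum_{l\geq0}16^{-l}d_{2^lQ}(\mu,\nu).
\]
\end{lemma}

\begin{proof}
Fix a Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Let $f_q$ be the convolution of $f$ with $q\chi(q\,\cdot)$. Taylor's formula gives $\|f-f_q\|_\infty\leq Cq^{-r}\|f^{(r)}\|_\infty$ for $r=1,4$.

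If $f$ is $1$--Lipschitz, write
\[
 f=(f-f_Q)+\sum_{l=0}^{J-1}(f_{2^{-l}Q}-f_{2^{-l-1}Q})+f_{2^{-J}Q}.
\]
The first term is at most $C/Q$, and the $l$--th summand lies in $\mathcal B_{2^{-l}Q}$ and has norm at most $C2^l/Q$. The last term has second derivative at most $C2^{-J}Q$, so its integral against $\mu-\nu$ tends to $0$ as $J\to\infty$. This proves the first inequality.

For the second, choose $f$ with $\mathbf 1_{(-\infty,x]}\leq f\leq\mathbf 1_{(-\infty,x+1/Q]}$ and $\|f^{(4)}\|_\infty\leq CQ^4$. In the expansion $f=f_Q+\sum_{l\geq1}(f_{2^lQ}-f_{2^{l-1}Q})$, the term of index $l\geq0$ lies in $\mathcal B_{2^lQ}$ and has norm at most $C16^{-l}$.
\end{proof}

\section{A universal Berry--Esseen theorem}

\begin{theorem}[Universal Berry--Esseen]\label{main}
Let $(\mu_n)$ be a polynomial family with profile $R$. Then $\nu_n$ converges weakly to a probability measure $\rho$, and for all $n,k\geq1$,
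\begin{align}
 W_1(\nu_n,\rho)&\leq C\,\frac{R(\lceil n^{1/3}\rceil)}{\sqrt n},\label{mainW}\\
 L(\nu_n,\rho)&\leq C\Big(\frac{k^{3/2}}{\sqrt n}+\frac{R(k)}{k^{3/2}}\Big),\label{mainL}\\
 \sup_{u\neq0}\frac{|\hat\nu_n(u)-\hat\rho(u)|}{|u|^3}&\leq C\,\frac{R(1)^3}{\sqrt n}.\label{mainF}
\end{align}
In particular, if $R(k)=k^\alpha$ with $1/2\leq\alpha\leq1$, then
\[
 W_1(\nu_n,\rho)\leq Cn^{-\frac{3-2\alpha}{6}},\qquad L(\nu_n,\rho)\leq Cn^{-\frac{3-2\alpha}{12-4\alpha}}.
\]
\end{theorem}

\begin{remark}
If $\rho$ has a density bounded by $b$, the Kolmogorov distance is at most $(1+b)L(\nu_n,\rho)$. Without such an assumption it need not tend to zero, even in the Boolean case (see \cite{MS}).
\end{remark}

Fix a polynomial family for the rest of this section, and define
\[
 M_j(t)=t^jP_j(t^{-2}),\qquad M_0=1,\qquad q_k=\frac{k^{3/2}}{30R(k)}.
\]
Since $\deg P_j\leq j/2$, each $M_j$ is a polynomial. It satisfies $M_j(\pm n^{-1/2})=(\pm1)^jm_j(\nu_n)$. By the definition of a profile, $q_k/\sqrt k$ is non--decreasing and $q_k/k$ is non--increasing. Theorem \ref{main} will follow from three propositions.

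\begin{proposition}\label{growth}
For $k\geq1$ and complex $t$ with $|t|\leq k^{-1/2}$,
\begin{equation}\label{series}
 \sum_{j\geq0}\frac{q_k^j\,|M_j(t)|}{j!}\leq\sum_{j\geq0}\frac1{j!}\Big(\frac{e\max(j,k)}{15}\Big)^j\leq2e^k,
\end{equation}
and the first inequality holds term by term. Moreover, $\nu_n$ converges weakly to the unique probability measure $\rho$ with moments $M_j(0)$.
\end{proposition}

\begin{proof}
Let $j\geq1$ and $d=\lfloor j/2\rfloor$. Lagrange interpolation at $0,1,\dots,d$ gives, for $s\in\mathbb C$,
\[
 |P_j(s)|\leq R(j)^j\sum_{i=0}^d\frac{(|s|+j)^d}{i!\,(d-i)!}
 \leq R(j)^j\,4^d\,\frac{j^d}{d!}\max(|s|/j,1)^d.
\]
As $4^d\leq2^j$ and $j^d/d!\leq e^j$, it follows that
\begin{equation}\label{Mbound}
 |M_j(t)|\leq\big(2eR(j)\max(j^{-1/2},|t|)\big)^j.
\end{equation}
Considering $j\leq k$ and $j\geq k$ separately, the two properties of a profile give
\[
 R(j)\max(j^{-1/2},k^{-1/2})\leq R(k)k^{-3/2}\max(j,k).
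\]
This proves the first inequality in \eqref{series}. The middle sum is at most $e^{ek/15}+\sum_{j>k}(e^2/15)^j\leq2e^k$.

Finally, $m_j(\nu_n)\to M_j(0)$, and $|M_j(0)|\leq(2eR(1)\sqrt j)^j$ by \eqref{Mbound}. Carleman's criterion and the method of moments give the last claim.
\end{proof}

The next proposition removes the factor $e^k$. Its first step is a local version of Cartwright's theorem on entire functions bounded at the integers (see \cite{Boas}).

\begin{proposition}\label{sampling}
Let $k\geq1$, and let $F$ be holomorphic with $|F|\leq2e^k$ on the disc $|t|<k^{-1/2}$. If $|F(\pm n^{-1/2})|\leq1$ for all integers $n>k$, then $|F(t)|\leq C$ for $|t|\leq k^{-3/2}/4$.
\end{proposition}

\begin{proof}
For either choice of sign, $h(z)=F(\pm z^{-1/2})$ is holomorphic on $\Re z>k$. Fix a non--integer $s\geq3k$, and choose half--integers $a\in(s-k-1,s-k]$ and $b\in[s+k,s+k+1)$. Note that $a>k$. We integrate
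\[
 \frac{h(z)\,w(z-s)}{(z-s)\sin\pi z},\qquad w(\zeta)=e^{-\zeta^2/k}\,\frac{\sin\zeta}{\zeta},
\]
over the boundary of the rectangle $[a,b]\times[-k,k]$.

Write $z-s=x+iy$. On the boundary we have $|z-s|\geq k$, $|y|\leq k$ and $|\sin\pi z|\geq ce^{\pi|y|}$. Hence
\[
 \Big|\frac{w(z-s)}{\sin\pi z}\Big|\leq Ce^{-(\pi-2)|y|-x^2/k}\leq Ce^{-k},
\]
because either $|y|=k$ or $|x|\geq k$. The contour has length at most $Ck$, so the integral is bounded by $C$. The poles inside are at $s$ and at the integers, and the residue theorem gives
\[
 |h(s)|\leq C+\sum_{a<n<b}\frac{|\sin\pi s|}{\pi|n-s|}\,|w(n-s)|\leq C+\sum_{n\in\mathbb Z}\min(1,|n-s|^{-2})\leq C.
\]
By continuity, $|F|\leq C$ on the real interval $[-T,T]$, where $T=(3k)^{-1/2}$.

In each half of the disc $|t|<T$, the harmonic measure of the circular arc is $\frac2\pi|\arg\frac{T+t}{T-t}|$. For $|t|\leq T/(2k)$ this is at most $C/k$. The two--constants theorem then gives $|F(t)|\leq C(2e^k)^{C/k}\leq C$. It remains to note that $T/(2k)\geq k^{-3/2}/4$.
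\end{proof}

\begin{proposition}\label{expansion}
Let $f\in\mathcal B_{q_k}$ with $\|f\|_\infty\leq1$. Then $\dot\rho(f)=\lim_n\sqrt n\,(\nu_n(f)-\rho(f))$ exists, and for all $n\geq1$,
\begin{equation}\label{twoterms}
 |\nu_n(f)-\rho(f)|\leq C\,\frac{k^{3/2}}{\sqrt n},\qquad
 \Big|\nu_n(f)-\rho(f)-\frac{\dot\rho(f)}{\sqrt n}\Big|\leq C\,\frac{k^3}{n}.
\end{equation}
In addition, $d_q(\nu_n,\rho)\leq C(q/q_1)^3/\sqrt n$ for $q\leq q_1$.
\end{proposition}

\begin{proof}
By \eqref{bernstein} and \eqref{series}, the series
\[
 F(t)=\sum_{j\geq0}\frac{f^{(j)}(0)}{j!}M_j(t)
\]
converges uniformly on $|t|\leq k^{-1/2}$, where $|F|\leq2e^k$. The even terms of \eqref{series} show that $\cosh(q_kx)$ is integrable against $\rho$, and against $\nu_n$ for $n\geq k$. We may therefore integrate the Taylor series of $f$ term by term, and obtain
\[
 F(0)=\rho(f),\qquad F(\pm n^{-1/2})=\int f(\pm x)\,d\nu_n(x)\quad(n\geq k).
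\]
These values have modulus at most $1$, so proposition \ref{sampling} applies. Cauchy's estimates give $|F'(0)|\leq Ck^{3/2}$, and they prove \eqref{twoterms} with $\dot\rho(f)=F'(0)$ when $n^{-1/2}\leq k^{-3/2}/8$. For the remaining $n$ we have $k^{3/2}/\sqrt n>1/8$, and \eqref{twoterms} follows from $|\nu_n(f)-\rho(f)|\leq2$ and the bound on $F'(0)$.

Now let $k=1$ and $f\in\mathcal B_q$ with $q\leq q_1$. The polynomials $M_0,M_1,M_2$ are constant. For $j\geq3$ and $|t|\leq1$, the Schwarz lemma gives $|M_j(t)-M_j(0)|\leq2|t|\sup_{|s|\leq1}|M_j(s)|$, while $|f^{(j)}(0)|\leq(q/q_1)^3q_1^j$. Summing with the help of \eqref{series} proves the last claim.
\end{proof}

\subsection{Proof of theorem \ref{main}}

Write $d_q=d_q(\nu_n,\rho)$, fix $k$ and put $Q=q_k$. We claim that
\begin{equation}\label{lowfreq}
 d_q\leq C\,\frac{(kq/Q)^{3/2}}{\sqrt n}\qquad(0<q\leq Q).
\end{equation}
For $q\leq q_1$ this follows from the last part of proposition \ref{expansion}, since $q_1\geq Q/k$. Otherwise, choose $i\leq k$ with $q_{i-1}<q\leq q_i$. As $q_j/j$ is non--increasing, $q_i\leq2q_{i-1}\leq2q$ and $i\leq kq_i/Q\leq2kq/Q$. The claim then follows from \eqref{twoterms} with $i$ in place of $k$.

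Inserting \eqref{lowfreq} into lemma \ref{smoothing} gives
\[
 W_1(\nu_n,\rho)\leq\frac C{q_k}\Big(1+\frac{k^{3/2}}{\sqrt n}\Big)\leq CR(k)\big(k^{-3/2}+n^{-1/2}\big),
\]
and $k=\lceil n^{1/3}\rceil$ yields \eqref{mainW}.

Next, $2^lq_k\leq q_{4^lk}$, so \eqref{twoterms} gives
\begin{equation}\label{highfreq}
 d_{2^lq_k}\leq C\,8^lk^{3/2}/\sqrt n\qquad(l\geq0).
\end{equation}
Lemma \ref{smoothing} now yields \eqref{mainL}. Taking $k=1$ in \eqref{highfreq} shows that $d_q\leq C(q/q_1)^3/\sqrt n$ for $q\geq q_1$ as well as for $q\leq q_1$. Since $e^{iu\,\cdot}\in\mathcal B_{|u|}$, this proves \eqref{mainF}. For $R(k)=k^\alpha$, the stated L\'evy bound is \eqref{mainL} with $k=\lceil n^{1/(6-2\alpha)}\rceil$. \qed

\section{Optimality of the exponents}

For a profile $R$, let $\mathcal E(R)$ be the class of exchangeable sequences that satisfy the singleton condition, $\|S_j\|\leq R(j)$ for all $j$, and $\varphi(x_1^2)\geq R(1)^2/2$. The last requirement shows that the slow rates below are not caused by a degenerate variance.

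\begin{theorem}[Optimality]\label{sharp}
There are absolute constants $c,n_0>0$ such that the following hold for every profile $R$.
\begin{enumerate}
\item[(i)] For each $n\geq n_0$, some sequence in $\mathcal E(R)$ has $W_1(\nu_n,\rho)\geq cR(\lceil n^{1/3}\rceil)/\sqrt n$.
\item[(ii)] If $R(k)=k^\alpha$ with $1/2\leq\alpha\leq1$, then for each $n\geq n_0$, some sequence in $\mathcal E(R)$ has $L(\nu_n,\rho)\geq cn^{-(3-2\alpha)/(12-4\alpha)}$.
\item[(iii)] If $\epsilon_n\to0$, a single sequence in $\mathcal E(R)$ has $W_1(\nu_n,\rho)\geq\epsilon_nR(\lceil n^{1/3}\rceil)/\sqrt n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

The mechanism is as follows. In the Boolean CLT, a third moment moves both atoms of the limit in the same direction, by an amount of order $1/\sqrt n$. If the summands are divided into $m$ classically independent groups, these displacements add up to order $m/\sqrt n$, while the atoms of the limit are $2/\sqrt m$ apart. The two scales meet when $m$ is of order $n^{1/3}$.

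Throughout, $\gamma_1,\gamma_2,\dots$ are anticommuting self--adjoint unitaries generating a Clifford algebra with its trace $\mathrm{tr}$. They are exchangeable and satisfy the singleton condition. For every $n$, the sum $\Gamma_n=n^{-1/2}\sum_{i\leq n}\gamma_i$ satisfies $\Gamma_n^2=1$ and $\mathrm{tr}\,\Gamma_n=0$.

\subsection{A tensor product of Boolean sequences}

Fix $m\geq1$, and write
\[
 g=m^{-1/2},\qquad\theta=m^{3/2}/\sqrt n,\qquad R_m(j)=2\min(j,\sqrt{mj}).
\]
Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, with matrix units $e_{ij}$, and put $b_i=e_{0i}+e_{i0}+e_{ii}$ for $i\geq1$. Let $a_1,a_2,\dots$ be independent uniform elements of $\{1,\dots,m\}$, realized as the coordinates of a product space $\Xi$. On $\mathcal H=L^2(\Xi;(\ell^2)^{\otimes m})$, let $x_i$ act as $b_i$ on the $a_i$--th tensor factor. We use the vector state of the constant function $\Omega=e_0^{\otimes m}$. Given the labels $a_i$, this is a mixture of Boolean and tensor independence of the kind studied in \cite{AMV}.

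\begin{proposition}\label{model}
The sequence $(x_i)$ is exchangeable, satisfies the singleton condition, and has $\|S_j\|\leq R_m(j)$. Its limit law satisfies $\hat\rho(u)=\cos^m(gu)$. Writing $v=gu$, we have for all $n$ and $u$,
\begin{equation}\label{edgeworth}
 \Big|\hat\nu_n(u)-\hat\rho(u)-\frac{i\theta}2\big(v\cos^mv-\sin v\cos^{m-1}v\big)\Big|\leq C\,\frac{1+u^6}n,
\end{equation}
where $C$ does not depend on $m$.
\end{proposition}

\begin{proof}
Permuting the labels $a_i$ and the vectors $e_i$, $i\geq1$, gives unitaries that fix $\Omega$ and permute the $x_i$. This proves exchangeability. A word that does not contain $x_i$ maps $\Omega$ to a function with values in $(e_i^\perp)^{\otimes m}$, and the compression of $b_i$ to $e_i^\perp$ is zero. This proves the singleton condition.

Let $N_a$ be the number of $i\leq n$ with $a_i=a$. A sum of $N\geq1$ distinct $b_i$ has norm at most $\sqrt N+1\leq2\sqrt N$. Since $\sum_a\sqrt{N_a}\leq\min(n,\sqrt{mn})$, we get $\|S_n\|\leq R_m(n)$. The same sum acts as $\left(\begin{smallmatrix}0&\sqrt N\\ \sqrt N&1\end{smallmatrix}\right)$ on the span of $e_0$ and $N^{-1/2}\sum e_i$. Therefore
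\[
 \hat\nu_n(u)=\mathbb E\prod_{a=1}^m\psi(N_a/n,n^{-1/2}),\qquad
 \psi(r,t)=\Big[\exp iu\begin{pmatrix}0&\sqrt r\\ \sqrt r&t\end{pmatrix}\Big]_{11}.
\]
The function $\psi$ is entire, as only even powers of $\sqrt r$ occur in it. Each $N_a/n$ has mean $g^2$ and variance at most $1/n$. For fixed $m$ and $u$, Taylor's formula thus gives $\hat\nu_n(u)=\psi(g^2,n^{-1/2})^m+O_{m,u}(1/n)$.

With $\omega=(g^2+t^2/4)^{1/2}$, we have
\[
 \psi(g^2,t)=e^{iut/2}\Big(\cos u\omega-\frac{it}{2\omega}\sin u\omega\Big)=\cos v+\frac{it}{2g}(v\cos v-\sin v)+O_{m,u}(t^2).
\]
Taking the $m$--th power identifies $\hat\rho$, and shows that
\[
 \dot\rho(e^{iu\,\cdot})=\tfrac i2m^{3/2}\big(v\cos^mv-\sin v\cos^{m-1}v\big).
\]
To make the error uniform in $m$, apply \eqref{twoterms} with the profile $R(k)=2k$. Then $q_k=\sqrt k/60$, and we may take $k=\lceil3600(1+u^2)\rceil$.
\end{proof}

\subsection{Moving mass across a spectral gap}

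A lower bound of the required size in the L\'evy distance needs a change in the mass of an isolated atom. We encode the displacement above in the kernel of a bipartite operator, a device borrowed from span programs \cite{Reichardt}.

\begin{proposition}\label{gadget}
There are absolute constants $m_0,\epsilon_0>0$ with the following property. For every even $m\geq m_0$ there is an exchangeable sequence $(y_i)$ satisfying the singleton condition, with $\|\sum_{i\leq j}y_i\|\leq2R_m(j)$, whose normalized laws $\tilde\nu_n$ and limit $\tilde\rho$ put no mass on $(0,2g/3)\setminus\{g/3\}$ and satisfy
\[
 |\tilde\nu_n(\{g/3\})-\tilde\rho(\{g/3\})|\geq c\theta\qquad\text{whenever }\theta\leq\epsilon_0g.
\]
\end{proposition}

\begin{proof}
For a self--adjoint operator $X$ on $\mathcal H$ and $s\in\mathbb R$, define $B:\mathbb C\oplus\mathcal H\oplus\mathcal H\to\mathcal H$ and a self--adjoint operator $H(X,s)$ by
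\[
 B(\lambda,\xi,\zeta)=s\sqrt g\,\lambda\Omega+(X-sg/2)\xi+sg\zeta,\qquad
 H(X,s)=\begin{pmatrix}0&B^*\\B&0\end{pmatrix}+\frac{sg}3.
\]
Note that $H$ is real--linear in $(X,s)$. Let $e$ be the unit vector of the summand $\mathbb C$, and set
\[
 y_i=H(x_i,0)\otimes1+H(0,1)\otimes\gamma_i,
\]
with the tensor product of the vector state of $e$ and $\mathrm{tr}$.

The blocks of $H(0,1)$ are multiples of identity operators, of the map $\lambda\mapsto\lambda\Omega$ and of its adjoint. A moment of the $y_i$ therefore expands into products of moments of the $x_i$ and one moment of the $\gamma_i$, in which each letter of the original word is used once. Hence $(y_i)$ inherits exchangeability and the singleton condition. Since $\|H(0,1)\|\leq2$, its partial sums have norm at most $R_m(j)+2\sqrt j\leq2R_m(j)$.

Let $X=S_n/\sqrt n$. By the properties of $\Gamma_n$, the law $\tilde\nu_n$ is the average over $s=\pm1$ of the spectral measure of $H(X,s)$ at $e$. For these $s$,
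\[
 BB^*=D+gP_\Omega\geq g^2,\qquad D=(X-sg/2)^2+g^2,
\]
where $P_\Omega$ is the projection onto $\Omega$. So the spectrum of $H(X,s)-sg/3$ meets $(-g,g)$ only at $0$, and the corresponding eigenspace is $\ker B$. By the rank--one inversion formula, the projection of $e$ onto $\ker B$ has squared norm
\[
 1-g\langle(D+gP_\Omega)^{-1}\Omega,\Omega\rangle=\frac1{1+g\langle D^{-1}\Omega,\Omega\rangle}.
\]
It follows that $\tilde\nu_n$ charges $(0,2g/3)$ only at $g/3$, and that
\begin{equation}\label{atom}
 \tilde\nu_n(\{g/3\})=\frac1{2(1+\nu_n(p))},\qquad p(x)=\frac g{(x-g/2)^2+g^2}.
\end{equation}
By weak convergence, the same statements hold for $\tilde\rho$ and $\rho$.

We have $p(x)=\Re\int_0^\infty e^{-gu+iu(x-g/2)}\,du$. Integrating \eqref{edgeworth} and substituting $v=gu$ gives
\[
 \Big|\nu_n(p)-\rho(p)-\frac\theta2I_m\Big|\leq C\,\frac{m^{7/2}}n=C\,\frac{\theta^2}g,
\]
where
\[
 I_m=\sqrt m\int_0^\infty e^{-v}\sin(v/2)\big(v\cos^mv-\sin v\cos^{m-1}v\big)\,dv.
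\]
As $m\to\infty$ through even integers, the periodic measures $\sqrt m\cos^mv\,dv$ converge to $\sqrt{2\pi}\sum_l\delta_{\pi l}$, with bounded mass per period. The integral of $|\sin v\cos^{m-1}v|$ over $[0,\pi]$ is $2/m$. Consequently
\[
 I_m\longrightarrow\pi\sqrt{2\pi}\,\big(e^{-\pi}-3e^{-3\pi}+5e^{-5\pi}-\cdots\big)>0,
\]
and $\rho(p)=\sqrt m\int_0^\infty e^{-v}\cos(v/2)\cos^mv\,dv\leq C$. For $m_0$ large and $\epsilon_0$ small we thus have $c\theta\leq\nu_n(p)-\rho(p)\leq C$, and \eqref{atom} completes the proof.
\end{proof}

\subsection{Proof of theorem \ref{sharp}}

We first construct examples without regard to the variance. The definition of a profile gives
\begin{equation}\label{rescale}
 \frac{R(m)}{2m}\,R_m(j)\leq R(j)\qquad(j,m\geq1).
\end{equation}

For (i), take $u=2\pi\sqrt m$ in \eqref{edgeworth}. This gives $|\hat\nu_n(u)-\hat\rho(u)|\geq\pi\theta-C\theta^2$. Let $m=\lfloor\epsilon n^{1/3}\rfloor$, with $\epsilon$ a small absolute constant and $n\geq\epsilon^{-3}$. The right side is then at least $c$, so $W_1(\nu_n,\rho)\geq c/\sqrt m$. Multiply the sequence by $R(m)/(2m)$. By \eqref{rescale} it now satisfies $\|S_j\|\leq R(j)$. Since $R(j)/j^{3/2}$ is decreasing, it also satisfies
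\[
 W_1(\nu_n,\rho)\geq c\,\frac{R(m)}{m^{3/2}}\geq c\,\frac{R(\lceil n^{1/3}\rceil)}{\sqrt n}.
\]

For (ii), let $m$ be the largest even integer not exceeding $\sqrt{\epsilon_0}\,n^{1/(6-2\alpha)}$. The exponent lies in $[1/5,1/4]$, so $\theta/g=m^2/\sqrt n\leq\epsilon_0$, and $m\geq m_0$ once $n\geq n_0$. Multiply the sequence of proposition \ref{gadget} by $m^{\alpha-1}/4$. By \eqref{rescale}, its $j$--th partial sum has norm at most $j^\alpha$. The distinguished atom is now at distance at least $\delta=m^{\alpha-3/2}/12$ from the rest of both supports. If the L\'evy distance $L$ is less than $\delta$, the two masses of that atom differ by at most $2L$. Hence
\[
 L\geq c\min\big(m^{\alpha-3/2},m^{3/2}/\sqrt n\big)\geq cn^{-\frac{3-2\alpha}{12-4\alpha}}.
\]

To meet the condition on the variance, take the direct sum of either example with $(R(1)\gamma_i)$, and average the two states. This preserves the norm bounds and halves $\nu_n-\rho$. In (ii), the new atoms at $\pm1$ leave the distinguished atom isolated. Both lower bounds therefore survive.

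For (iii), put $\delta_n=R(\lceil n^{1/3}\rceil)/\sqrt n$ and regard $W_1(\nu,\rho)$ as a norm $\|\nu-\rho\|$. Let $C$ and $c$ be the constants in \eqref{mainW} and (i). Fix $\beta\in(0,1/2)$ with $C\beta/(1-\beta)\leq c/4$, and choose $n_0\leq n_1<n_2<\cdots$ with $\epsilon_{n_l}\leq c\beta^l/4$. Let $\Delta^l_n$ be the difference $\nu_n-\rho$ for the example that (i) provides at $n_l$. By the triangle inequality, we can choose $p_l\in\{0,\beta^l\}$ successively so that
\[
 \Big\|\sum_{j\leq l}p_j\Delta^j_{n_l}\Big\|\geq c\beta^l\delta_{n_l}/2.
\]
By \eqref{mainW}, the terms with $j>l$ contribute at most $c\beta^l\delta_{n_l}/4$. The direct sum of the examples with weights $p_l$, together with $(R(1)\gamma_i)$ carrying the remaining weight, is the required sequence. \qed

\section{Extension to tracial spaces}

Let $\mathcal M$ be a von Neumann algebra with a faithful normal tracial state $\tau$, and let $x_1,x_2,\dots$ be self--adjoint elements of $L^3(\mathcal M,\tau)$. Spreadability and exchangeability now refer to the joint moments of bounded Borel functions of the $x_i$. The singleton condition means that $\tau(x_iy)=0$ for every $y$ in the von Neumann algebra generated by $\{x_j:j\neq i\}$. For bounded variables these agree with the earlier definitions. We call the sequence \textit{even} if changing the sign of any one $x_i$ preserves the joint distribution. As before, $\nu_n$ is the law of $S_n/\sqrt n$.

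\begin{theorem}[Tracial Berry--Esseen]\label{trace}
Let $(x_i)$ be spreadable and satisfy the singleton condition. Let $p=3$, or let $p=4$ and suppose that the sequence is even. If $\|x_1\|_p<\infty$, then $\nu_n$ has a weak limit $\rho$, and
\[
 W_1(\nu_n,\rho)\leq C\|x_1\|_p\,n^{1/p-1/2}.
\]
\end{theorem}

\begin{theorem}\label{tracelevy}
If in addition $(x_i)$ is exchangeable and $\|x_1\|\leq1$, then $L(\nu_n,\rho)\leq Cn^{1/p-1/2}$.
\end{theorem}

\begin{theorem}\label{tracesharp}
For every sufficiently large $n$, there are even exchangeable sequences in tracial spaces, satisfying the singleton condition, such that
\begin{enumerate}
\item[(i)] $1\leq\|x_1\|_2\leq\|x_1\|_3\leq2$ and $W_1(\nu_n,\rho)\geq cn^{-1/6}$, and respectively
\item[(ii)] $x_i^2=1$, and both $W_1(\nu_n,\rho)$ and $L(\nu_n,\rho)$ are at least $cn^{-1/4}$.
\end{enumerate}
\end{theorem}

\subsection{Proof of theorem \ref{trace}}

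Fix $n,l\geq1$, and divide $\{1,\dots,ln\}$ into $n$ consecutive blocks of length $l$. To a block $I$ we associate
\[
 B_I=\frac{x_{\min I}}{\sqrt n},\qquad B_I'=\frac1{\sqrt{ln}}\sum_{i\in I}x_i.
\]
The sums $\sum_IB_I$ and $\sum_IB'_I$ have laws $\nu_n$ and $\nu_{ln}$. We pass from one to the other a block at a time. Each step compares the laws $\sigma$ and $\sigma'$ of $A+B_I$ and $A+B'_I$, where $A$ involves only indices outside $I$.

Let $|\Im z|=\eta>0$ and $K=(z-A)^{-1}$. For $B\in\{B_I,B_I'\}$,
\begin{equation}\label{resolvent}
 \tau\big((z-A-B)^{-1}\big)=\sum_{r<p}\tau\big(K(BK)^r\big)+\tau\big((z-A-B)^{-1}(BK)^p\big).
\end{equation}
The terms with $r<p$ are the same for both choices of $B$. Indeed, the singleton condition extends by density to $y$ in the $L^2$--space of the other variables, so it removes the term $r=1$ and the cross terms for $r=2$. By spreadability, $\tau(Kx_iKx_iK)$ does not depend on $i\in I$. When $p=4$, evenness removes the term $r=3$.

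For the remainder we use the Araki--Lieb--Thirring inequality $\|ab\|_p^p\leq\tau(a^pb^p)$, valid for positive measurable operators and $p\geq2$ by \cite{Kosaki}. Since $K$ is normal, it bounds the last term of \eqref{resolvent} by
\[
 \eta^{-1}\|BK\|_p^p\leq\eta^{-1}\tau(|B|^p|K|^p).
\]
The integral of $|K|^p$ over $\Re z\in\mathbb R$ is a scalar, at most $C\eta^{1-p}$. Also $\|B\|_p\leq\sqrt{l/n}\,\|x_1\|_p$. Therefore
\[
 \int_{\mathbb R}|G_\sigma-G_{\sigma'}|(E\pm i\eta)\,dE\leq C\eta^{-p}(l/n)^{p/2}\|x_1\|_p^p.
\]

For $f\in\mathcal B_q$, Cauchy's formula expresses $\sigma(f)-\sigma'(f)$ as the integral of $f\,(G_\sigma-G_{\sigma'})/(2\pi i)$ over the boundary of the strip $|\Im z|<1/q$. (Apply it to $f(z)e^{-\epsilon z^2}$ and let $\epsilon\to0$.) Using \eqref{bernstein} and summing over the $n$ blocks, we obtain
\[
 d_q(\nu_n,\nu_{ln})\leq Cl^{p/2}\big(q\|x_1\|_p\,n^{1/p-1/2}\big)^p.
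\]
We may assume $x_1\neq0$. Lemma \ref{smoothing} with $1/Q=\|x_1\|_p\,n^{1/p-1/2}$ then gives
\begin{equation}\label{step}
 W_1(\nu_n,\nu_{ln})\leq Cl^{p/2}\|x_1\|_p\,n^{1/p-1/2}.
\end{equation}
With $l=2$, this shows that the steps of the renormalization orbit $\nu_n,\nu_{2n},\nu_{4n},\dots$ decay geometrically. By completeness of $W_1$, the orbit has a limit $\rho_n$, and $W_1(\nu_n,\rho_n)\leq C\|x_1\|_p\,n^{1/p-1/2}$. Finally, \eqref{step} gives $W_1(\nu_{2^j},\nu_{2^jn})\to0$ as $j\to\infty$, so $\rho_n=\rho_1$ for all $n$. \qed

\subsection{Proof of theorem \ref{tracelevy}}

The gain comes from dominating the remainder by a positive second--order term. A different positivity is used in the same spirit by Tropp \cite{Tropp}. We keep the notation of the previous proof, with $l=2$ and $n\geq2$. Thus $A=\sum_j\lambda_jx_j$, with $0<\lambda_j\leq n^{-1/2}$ and $1/2\leq\sum\lambda_j^2\leq1$. Let $z=E+i\eta$ with $\eta\geq2/\sqrt n$. We claim that
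\begin{equation}\label{stein}
 \tau(|K|x_i|K|x_i)\leq C/\eta\qquad(i\in I).
\end{equation}

Put $A_j=A-\lambda_jx_j$, $K_j=(z-A_j)^{-1}$ and $h(x)=\arctan((x-E)/\eta)$. From $|\sin t|\leq|t|$ and the formula for the sine of a difference,
\[
 (h(x)-h(y))(x-y)\geq\frac{\eta\,(x-y)^2}{|z-x|\,|z-y|}.
\]
Left multiplication by $A$ and right multiplication by $A_j$ commute on $L^2(\mathcal M,\tau)$. Integrating the last inequality against their joint spectral measure at the vector $1$ gives
\[
 \tau\big((h(A)-h(A_j))\lambda_jx_j\big)\geq\eta\lambda_j^2\,\tau(|K|x_j|K_j|x_j).
\]
By the singleton condition $\tau(h(A_j)x_j)=0$, so the left sides sum to $\tau(h(A)A)\leq\frac\pi2\|A\|_2\leq\frac\pi2$.

Since $\|\lambda_jx_j\|\leq\eta/2$, the resolvent identity gives $\frac49|K|^2\leq|K_j|^2\leq\frac94|K|^2$. Operator monotonicity of the square root then gives $\frac23|K|\leq|K_j|\leq\frac32|K|$. Neither $x_i$ nor $x_j$ occurs in $A_j$, so exchangeability yields
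\[
 \tau(|K|x_j|K_j|x_j)\geq c\,\tau(|K_j|x_j|K_j|x_j)=c\,\tau(|K_j|x_i|K_j|x_i)\geq c\,\tau(|K|x_i|K|x_i).
\]
Summing over $j$ proves \eqref{stein}.

Let $Y=|K|^{1/2}B|K|^{1/2}$. Then $\|Y\|_2^2\leq C/(\eta n)$ by \eqref{stein}, and both $\|Y\|$ and $\|BK\|$ are at most $\sqrt2/(\eta\sqrt n)\leq1/\sqrt2$. Expanding the remainder in \eqref{resolvent} as a Neumann series bounds it by
\[
 \sum_{r\geq p}|\tau(K(BK)^r)|\leq\eta^{-1}\|Y\|_2^2\sum_{r\geq p}\|Y\|^{r-2}\leq C\eta^{-p}n^{-p/2}.
\]
Hence $|G_{\nu_n}(z)-G_{\nu_{2n}}(z)|\leq C\eta^{-p}n^{1-p/2}$. For $\eta<2/\sqrt n$, the same inequality follows from the trivial bound $2/\eta$. Summing along the orbit $n,2n,4n,\dots$, we see that it also holds with $\rho$ in place of $\nu_{2n}$.

Let $\Delta$ be the difference of the distribution functions of $\nu_n$ and $\rho$, which is integrable, and put $\Lambda(z)=\int\Delta(x)\,dx/(z-x)$. Then $\Lambda'=G_{\nu_n}-G_\rho$. Integrating vertically from infinity gives $|\Lambda(z)|\leq C|\Im z|^{1-p}n^{1-p/2}$.

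Let $w$ be a fixed smooth probability density on $[0,1]$, rescaled to $[x_0,x_0+1/Q]$. It has an almost analytic extension $\tilde w$, supported in a square of side $C/Q$, with $|\bar\partial\tilde w(z)|\leq CQ^5|\Im z|^3$. By the Cauchy--Pompeiu formula,
\[
 \Big|\int w(x)\Delta(x)\,dx\Big|\leq\frac1\pi\int_{\mathbb C}|\bar\partial\tilde w|\,|\Lambda|\leq CQ^{p-1}n^{1-p/2}.
\]
As $x_0$ is arbitrary and distribution functions are monotone, $L(\nu_n,\rho)\leq1/Q+CQ^{p-1}n^{1-p/2}$. We conclude by taking $Q=n^{1/2-1/p}$. \qed

\subsection{Proof of theorem \ref{tracesharp}}

For (i), let $\xi_i$ be independent classical variables that equal $\pm n^{1/3}$ with probability $1/(2n)$ each, and vanish otherwise. Put $x_i=\gamma_i\otimes1+1\otimes\xi_i$. The norm bounds hold because $\|\xi_1\|_3=1$. With $\delta=n^{-1/6}$,
\[
 \hat\nu_n(u)=\cos u\,\Big(1-\frac{1-\cos\delta u}n\Big)^n,\qquad\hat\rho(u)=\cos u\;e^{-\delta^2u^2/2}.
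\]
Take $u=2\pi\lceil1/\delta\rceil$. As $n\to\infty$, these two quantities tend to $1$ and $e^{-2\pi^2}$ respectively. So $W_1(\nu_n,\rho)\geq c/u\geq c\delta$.

For (ii), let $m=\lceil\sqrt n\rceil$, and let the labels $a_i$ and counts $N_a$ be as in section 4. Let $x_i$ act as $\gamma_i$ on the $a_i$--th factor of the $m$--fold tensor power of the Clifford algebra. The trace is the product trace, averaged over the labels. Then $x_i^2=1$, and
\[
 \hat\nu_n(u)=\mathbb E\prod_{a=1}^m\cos\big(u\sqrt{N_a/n}\big),\qquad\hat\rho(u)=\cos^m(u/\sqrt m).
\]

Put $\delta_a=mN_a/n-1$. Chernoff's bound shows that $\max_a|\delta_a|\to0$ in probability as $n\to\infty$. The events $\{a_i=a_j\}$, $i<j$, are pairwise independent, so $\sum_a\delta_a^2$ has mean $m(m-1)/n\to1$ and variance at most $2m^3/n^2\to0$. At $u=2\pi\sqrt m$ we therefore have
\[
 \hat\rho(u)=1,\qquad\hat\nu_n(u)=\mathbb E\prod_a\cos\big(2\pi\sqrt{1+\delta_a}\big)\longrightarrow e^{-\pi^2/2}.
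\]

Multiply $\cos ux$ by a $1$--Lipschitz cutoff with values in $[0,1]$ that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$. Both measures have variance $1$, so this changes each integral by at most $1/9$. With $\Delta$ as in the previous proof, integration by parts gives
\[
 (u+1)\int_{-4}^4|\Delta(x)|\,dx\geq\frac12
\]
for large $n$. The integral is at most $W_1(\nu_n,\rho)$. For any $\epsilon>L(\nu_n,\rho)$ we have $|\Delta(x)|\leq\epsilon+\rho((x-\epsilon,x+\epsilon])$, so the integral is also at most $10L(\nu_n,\rho)$. Since $u\leq Cn^{1/4}$, both lower bounds follow. \qed

\subsection{A remaining question}

Consider bounded exchangeable sequences in tracial spaces that satisfy the singleton condition but need not be even. Theorems \ref{trace}--\ref{tracesharp} place their worst--case rate, in both $W_1$ and $L$, between $n^{-1/4}$ and $n^{-1/6}$. The example of section 4 does not settle the matter, because it relies on the vacuum state of a Boolean product, which is not a trace. We expect the answer to be $n^{-1/4}$, but have not proved it.

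\end{document}
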